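# Proving the four-point property of the minimax circle using a single perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a circle or straight line minimizes the largest weighted distance to finitely many points on the plane, and the minimum is positive, then it is attained by at least two points on each side. We give a short proof of this known result, in which one explicit perturbation covers circles, lines and all positive weights.

## 1 Introduction

This paper concerns the location of a circle whose largest weighted distance to a finite set of fixed points is as small as possible. The fixed points at which the largest weighted distance occurs are called extreme. Brimberg, Juel and Schöbel [1] study two versions of the problem:

Problem VW: Both the center and the radius are chosen, and straight lines are admitted as circles of infinite radius.

Problem FW: The radius is prescribed, and only the center is chosen.

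Their main result (Property 4 of [1], in its weighted form) says that an optimal solution of Problem VW with positive objective value has at least two extreme points on each side. Our purpose is to give a simpler proof.

With equal weights, Problem VW asks for the narrowest annulus covering the fixed points, a standard measure of out-of-roundness. In this case the result goes back to Rivlin [6]. Drezner et al. [4] proved it using calculus. Smid and Janardan [8] gave a rigorous proof of the related description of the optimal center by Voronoi diagrams, and García-López et al. [5] characterized the locally narrowest annuli.

The only earlier proof for general weights that we know of is the one in [1]. It first settles the fixed radius problem by examining six configurations of extreme points. It then quotes the three-point theorem for minimax lines [7]. Finally, it reduces three situations to the fixed radius problem: a straight line, a circle with one extreme point inside, and a circle with one extreme point outside. The argument is carried out for equal weights and afterwards adapted to general ones.

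The proof in Section 3 needs neither the fixed radius problem nor the theorem on lines, and it does not distinguish these three situations. It writes down the equation of a better circle and checks one slope and one change of sign. Section 4, which is not needed for the main result, treats Problem FW in the same language, for positive radius and positive objective value.

The ingredients have precedents. Changing the radius while keeping a point of tangency, and turning the circle about such a point, both occur in [1], in the proofs of Property 4 and of Property 3, case (iii), respectively. Adding a small function with the right signs at the extreme points is the classical device behind Chebyshev's alternation theorem; see Cheney [2]. Expressing weighted distances by discs is standard in location theory, and a common equation for circles and lines is standard in circle fitting; see Chernov and Lesort [3]. What we add is that the two motions, performed together at the rates $t$ and $t^2$, improve all extreme points at once.

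## 2 Notation

The fixed points are $A_1,\ldots,A_n$, and their weights $w_1,\ldots,w_n$ are positive. The word *circle* includes straight lines. The *sides* of a circle are the two components of its complement. With $d$ denoting Euclidean distance, the objective function is

$$g(C)=\max_{j} w_j\,d(A_j,C),$$

and $A_j$ is *extreme* for $C$ if $w_j\,d(A_j,C)=g(C)$.

If $g(C)=0$, all fixed points lie on $C$ and none lies on either side, so we assume $g(C)>0$, as is done tacitly in [1]. A circle of radius zero then cannot solve Problem VW, since a small increase of the radius brings it nearer to every extreme point. All radii are therefore taken to be positive.

Given $C$, let $D_j$ be the open disc with center $A_j$ and radius $g(C)/w_j$. By definition,

$$g(C')<g(C)\quad\text{if and only if}\quad C' \text{ meets every } D_j. \tag{1}$$

If $A_j$ is not extreme, then $D_j$ contains an arc of $C$ and points of both sides. If $A_j$ is extreme, then $D_j$ lies on the same side as $A_j$, and its boundary is tangent to $C$ at each point of $C$ nearest to $A_j$. We say that $D_j$ *touches* $C$ at such a point. (An extreme point at the center of $C$ is allowed; its disc touches $C$ everywhere.)

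## 3 Circle of variable radius

### 3.1 Weighted case

**Property 1**

Let $C$ be a circle or line with $g(C)>0$. If one side of $C$ contains at most one extreme point, then some circle of finite radius has a smaller objective value. Hence every optimal solution of Problem VW with positive objective value has at least two extreme points on each side, and at least four in all.

**Proof:**

Let the origin $O$ be a point where the disc of the lone extreme point touches $C$, or any point of $C$ if the side in question has no extreme point. Take the tangent at $O$ as the $x$-axis. Then $C$ is the zero set of

$$F(x,y)=y-k(x^2+y^2)$$

for some real $k$, where $k=0$ gives a line. Direct the $y$-axis so that the side in question is $\{F<0\}$. For small $t>0$ we have $k+t\neq0$, so the zero set $C_t$ of

$$F_t(x,y)=F(x,y)-t(x^2+y^2)-t^2x$$

is a circle of finite radius. It passes through $O$ with slope $t^2$. By (1), it suffices to show that each $D_j$ meets $C_t$ for all sufficiently small $t>0$.

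(i) $D_j$ touches $C$ at $O$.

The boundary of $D_j$ has slope $0$ at $O$. Hence $C_t$ crosses it there and enters $D_j$.

(ii) $D_j$ does not touch $C$ at $O$.

Then $A_j$ is either not extreme, or extreme and on the side $\{F>0\}$. Either way, $D_j$ contains a point $B$ with $F(B)>0$, and its closure contains a point $P=(p,q)\neq O$ of $C$. For small $t>0$,

$$F_t(P)=-t\,(p^2+q^2+tp)<0<F_t(B).$$

Thus $F_t$ vanishes on the open segment between $P$ and $B$, which lies in $D_j$. $\diamond$

In geometric terms, the term in $t$ bends the circle into the side $\{F>0\}$ everywhere except at $O$. The term in $t^2$ tilts it at $O$, too slightly to undo the bending at the other points of contact. Since $t$ may be arbitrarily small, the conclusion holds for local optima as well.

The link between minimax lines and minimax circles observed in [1] follows at once.

**Corollary 1**

If a weighted minimax line has positive objective value and at most three extreme points, then some circle of finite radius is better than every straight line.

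**Proof:**

One side of the line contains at most one extreme point, so Property 1 applies. $\diamond$

### 3.2 Unweighted case

Unit weights give the classical statement on annuli. Strips are counted as annuli, and the inner radius may be zero.

**Corollary 2**

If a narrowest annulus covering the fixed points has positive width, then each of its two boundary components contains at least two fixed points.

**Proof:**

Let $\omega$ be the width. The middle circle of the annulus has $g\le\omega/2$, and every circle $C$ yields a covering annulus of width at most $2g(C)$. So the middle circle is optimal with $g=\omega/2$, and its extreme points lie on the boundary of the annulus. Now apply Property 1. $\diamond$

## 4 Circle of fixed radius

When the radius is prescribed, the circle can no longer be bent, but it can still be tilted. This motion alone gives the three-point property of [1].

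**Property 2**

Let $C^*$, with center $X^*$ and prescribed finite radius $r_0>0$, be optimal for Problem FW, and let $g(C^*)>0$. Then either there are at least three extreme points, or there are exactly two, both outside $C^*$, with $X^*$ on the segment between them.

**Proof:**

Suppose the only extreme points are $A_i$ and $A_j$, where $i=j$ is allowed. Name them so that $A_j$ is inside $C^*$ if either of them is. Let $D_i$ touch $C^*$ at $P$, and rotate $C^*$ about $P$ through a small nonzero angle. In either direction, the new circle enters $D_i$ and still meets the discs of the non-extreme points. By (1) and optimality, it comes no nearer to $A_j$.

Let $X$ be the moving center, $s=d(P,A_j)>0$, and $\theta$ the signed angle at $P$ from $A_j$ to $X$. Then

$$d(X,A_j)^2=r_0^2+s^2-2r_0s\cos\theta .$$

If $A_j$ were inside $C^*$, this function of $\theta$ would have a local maximum at $X=X^*$. That gives $\theta=\pi$ and $d(X^*,A_j)=r_0+s>r_0$, a contradiction.

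So both points are outside, and the function has a local minimum at $X=X^*$, giving $\theta=0$. Thus $A_j$ is on the ray from $P$ through $X^*$, and lies beyond $X^*$ because it is outside $C^*$. The point $A_i$ is on the opposite ray from $P$. Hence $i\ne j$, and $X^*$ lies between $A_i$ and $A_j$. $\diamond$
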